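# The Minimax Stopping Time of Inertial Methods with Hessian-Driven Damping

Claude

*Autonomous unpublished manuscript*

**Abstract.** The explicit Euler discretization of the inertial system with Hessian-driven damping has a viscous damping $\alpha/t$ and two free coefficient functions, which can be trained to reach a small gradient early. We determine how much such tuning can achieve in the worst case. Let $\kappa=LR/\varepsilon$, where $L$ is the smoothness constant of a convex objective, $R$ bounds the initial distance to a minimizer, and $\varepsilon$ is the gradient tolerance. Over all bounded nonnegative schedules, the minimax number of iterations is $\Theta(\kappa^{2/3})$ for $3\le\alpha\le5$ and $\Theta(\kappa^{1/2+1/(\alpha+1)})$ for $\alpha\ge5$. Tuning therefore improves the order exactly when $\alpha>5$, and the optimal schedule must then depend on the tolerance. If the damping is also tuned, the answer is $\Theta(\sqrt{\kappa\log\kappa})$, and no nondecreasing momentum sequence does better. All lower bounds come from one construction, which keeps the gradient norm constant along the run of an arbitrary schedule.

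## 1 Introduction

Since the work of Su, Boyd, and Candès [18], differential equations have been used to design accelerated methods. One flexible model is the inertial system with Hessian-driven damping (ISHD) [2]:

$$\ddot x(t)+\frac{\alpha}{t}\dot x(t)+\beta(t)\nabla^2f(x(t))\dot x(t)+\gamma(t)\nabla f(x(t))=0. \tag{1}$$

Xie, Yin, and Wen [21] discretize (1) by the explicit Euler scheme and call the result EIGAC. They train its coefficients to minimize the *stopping time*, the first time at which $\|\nabla f\|\le\varepsilon$, averaged over a distribution of objectives. In their experiments the trained methods stop much earlier than Nesterov's method.

This gain could come entirely from the distribution. It could also be that the classical coefficients are the wrong ones for a gradient-based stopping rule. To separate the two explanations, we ask:

> **(P)** *How small can the best coefficients make the stopping time of EIGAC, uniformly over smooth convex functions?*

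Classical coefficients give order $\kappa^{2/3}$, while unrestricted first-order methods achieve $\kappa^{1/2}$. We show that the answer to (P) moves between these orders, with a transition at $\alpha=5$, and never reaches the second.

### 1.1 Related works

#### 1.1.1 Gradient norms of inertial methods

The bound $\min_{k\le N}\|\nabla f(x_k)\|^2=O(N^{-3})$, which corresponds to $\kappa^{2/3}$ iterations, is known for Nesterov's method and for discretizations of (1) [2, 8, 17]. Du [5] proved that the bound of Kim and Fessler for Nesterov's fast gradient method is attained. That result concerns one fixed schedule. Time-dependent $\beta$ and $\gamma$ are studied in [1, 2], where faster rates come from unbounded coefficients. We know of no earlier uniform bound of smaller order than $\kappa^{2/3}$ for an explicit method with fixed damping $\alpha/t$.

#### 1.1.2 Optimal methods for small gradients

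The oracle complexity is $\Theta(\kappa^{1/2})$. The lower bound is due to Nemirovsky [14]. The upper bound is obtained by following an accelerated method with OGM-G [9, 16]. Lemniscate acceleration [10] achieves this order in one run and is optimal among fixed-step methods [6]. These methods reduce their momentum as the horizon approaches, which the damping in (1) does not permit.

Our upper bounds borrow the two-phase idea from [16], and potentials anchored at the last iterate from [3, 9, 11]. Our first schedule is suggested by the OGM-G differential equation [19].

#### 1.1.3 Lower bounds for families of schedules

Recent lower bounds cover all schedules of gradient descent [12, 22] and of the heavy-ball method [13]. They concern the last iterate, and these families do not contain Nesterov's method. Our numbers $S_k$ play the role of the memory multipliers in [13].

Vernimmen and Glineur [20] show that an unknown horizon obstructs acceleration of the last gradient. They also show that it costs only a constant for the best gradient when restarts are allowed. Smoothing a maximum of affine functions is a standard source of hard instances [4, 7]. What is new here is the rule that selects the affine pieces.

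### 1.2 Our contributions

- We answer (P) up to constants for every $\alpha\ge3$. The lower bound requires no monotonicity or regularity of the schedule, and the optimal schedules are explicit.
- For $\alpha>5$, we show that every schedule chosen independently of the tolerance loses a power of $\kappa$ along a sequence of tolerances.
- We prove that nondecreasing momentum costs a factor of exact order $\sqrt{\log\kappa}$ over the oracle complexity, and that EIGAC attains this limit.

### 1.3 Organization

Sec. 2 states the results and sec. 3 describes the optimal coefficients. The proofs are in sec. 4, and sec. 5 lists the remaining questions.

## 2 The worst-case stopping time of EIGAC

### 2.1 Preliminaries

Let $f$ be convex and $L$-smooth, with a minimizer $x_\star$ satisfying $\|x_0-x_\star\|\le R$. Let $h$ be the Euler step and $t_k=t_0+kh$. Put $g_k=\nabla f(x_k)/L$ and $u_k=hv_k$, where $v_k$ approximates $\dot x+\beta\nabla f(x)$. We start from $v_0=0$. Then EIGAC reads

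$$x_{k+1}=x_k+u_k-b_kg_k,\qquad u_{k+1}=m_ku_k-a_kg_k,\qquad u_0=0, \tag{2}$$

where

$$m_k=1-\frac{\alpha h}{t_k},\qquad b_k=Lh\beta(t_k),\qquad a_k=Lh^2\Big(\gamma(t_k)-\dot\beta(t_k)-\frac{\alpha\beta(t_k)}{t_k}\Big). \tag{3}$$

We call $(a_k,b_k)_{k\ge0}$ the *schedule*. Every nonnegative schedule comes from smooth nonnegative $\beta$ and $\gamma$, by interpolating with $\dot\beta(t_k)=0$. Fix a constant $B\ge4$.

**Assumption 1.** For all $k$, we have $0\le m_k\le1$ and $0\le a_k,b_k\le B$.

On the class of $L$-smooth functions, the stability condition of [21] requires

$$0\le a_k\le m_kb_k,\qquad b_k\le\sqrt{a_k}+\sqrt{a_k+(1-m_k)b_k}. \tag{4}$$

These inequalities give $a_k\le b_k\le4$. So when $t_0\ge\alpha h$, Assumption 1 covers every schedule satisfying (4).

Scheme (2) also contains Nesterov's method with step $1/L$ and extrapolation weights $\theta_k\in[0,1]$. Take $m_k=\theta_{k+1}$, $a_k=\theta_k\theta_{k+1}$ and $b_k=1+\theta_k$.

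**Definition 1 (Worst-case stopping time).** For given coefficients in (2), let

$$\mathcal N(\kappa)=\sup_{f,x_0}\ \inf\{k:\|\nabla f(x_k)\|\le\varepsilon\}.$$

The supremum is over all dimensions and all $f,x_0$ as above. By scaling, it depends on $L,R,\varepsilon$ only through $\kappa=LR/\varepsilon$.

This is the iteration count for which the continuous stopping time of [21] is a surrogate.

### 2.2 The optimal exponent for a fixed damping

Define

$$p(\alpha)=\begin{cases}\dfrac23,&1<\alpha\le5,\\[2mm] \dfrac12+\dfrac1{\alpha+1},&\alpha\ge5.\end{cases}$$

**Theorem 1.** Fix $\alpha>1$ and $t_0\ge\alpha h$, and let $m_k$ be given by (3). There are $c,C,\kappa_0>0$, depending only on $\alpha$, $t_0/h$ and $B$, such that for all $\kappa\ge\kappa_0$:

(a) Every schedule satisfying Assumption 1 has $\mathcal N(\kappa)\ge c\kappa^{p(\alpha)}$.

(b) If $\alpha\ge3$, some schedule satisfying Assumption 1 has $\mathcal N(\kappa)\le C\kappa^{p(\alpha)}$.

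*Remark 1.* The experiments of [21] use $t_0/h=25$ and initialize $\alpha=6$. The optimal exponent is $9/14$ at $\alpha=6$, and $7/13$ at the largest admissible value $\alpha=25$.

For $\alpha>5$, the schedule in (b) depends on $\kappa$. This cannot be avoided.

**Theorem 2.** In the setting of Theorem 1, let $\alpha>5$. Every fixed schedule satisfying Assumption 1 has

$$\limsup_{\kappa\to\infty}\frac{\mathcal N(\kappa)}{\kappa^{\hat p(\alpha)}}>0,\qquad\text{where}\quad \hat p(\alpha)=\frac{(\alpha-1)(\alpha+7)}{2(\alpha+1)^2}>p(\alpha).$$

### 2.3 The optimal order when the damping is tuned

**Theorem 3.** There are $c,C,\kappa_0>0$, depending only on $B$, such that for all $\kappa\ge\kappa_0$:

(a) Every scheme (2) satisfying Assumption 1 with nondecreasing $(m_k)$ has $\mathcal N(\kappa)\ge c\sqrt{\kappa\log\kappa}$.

(b) For some $\alpha=\Theta(\log\kappa)$ and $t_0=\alpha h$, EIGAC has a schedule satisfying Assumption 1 with $\mathcal N(\kappa)\le C\sqrt{\kappa\log\kappa}$.

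In (a), the momentum need not have the form (3), and all coefficients may depend on $\kappa$.

## 3 Selecting the best coefficients

For the momentum (3) with $t_0\ge\alpha h$, set

$$\vartheta=\frac1{\alpha-1},\qquad S_k=\vartheta\Big(\frac{t_k}h-1\Big).$$

Then $S_{k+1}=S_k+\vartheta$ and

$$S_k\ge1,\qquad S_k=1+m_kS_{k+1}. \tag{5}$$

Thus $S_k$ is the distance that a unit velocity at step $k$ travels if no further gradient acts. All our schedules have the form

$$a_k=m_ks_k,\qquad b_k=1+s_k,\qquad \tfrac12\ge s_0\ge s_1\ge\dots\ge0. \tag{6}$$

For $3\le\alpha\le5$ we take $s_k\equiv\frac12$. Otherwise we take $s_k=\frac12$ up to a switching index $\tau$, and then follow one of the two rules below. Each rule runs for $\tau<k\le K$, where $K$ is the first index with $M_K<1$. Afterwards $s_k=0$.

**Schedule I (fixed $\alpha>5$).** Choose $\tau$ with $S_\tau\ge4$, and set

$$M_\tau=S_\tau,\qquad s_k=\frac{M_{k-1}-1}{2S_k},\qquad M_k=m_{k-1}M_{k-1}+s_k.$$

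**Schedule II (tuned $\alpha$).** Choose a large even $\tau$. Set $\alpha=40\log\tau$, $t_0=\alpha h$, $\nu=(\log\tau)/\tau$ and $\nu_k=\min\{\nu,\nu^2[k-2\tau]_+\}$, and let

$$M_\tau=\frac1{80\nu},\qquad s_k=(1-m_{k-1}-\nu_k)M_{k-1},\qquad M_k=(1-\nu_k)M_{k-1}.$$

*Remark 2.* Away from its end, Schedule I decays like $k^{-(\alpha+3)/2}$. With $\beta=0$ and $\gamma=t^{-(\alpha+3)/2}$, the clock $r=\int\sqrt\gamma\,dt$ has a finite limit $r_\infty$. In this clock, (1) has damping $3/(r_\infty-r)$, as in the OGM-G equation [19]. A fading force therefore imitates a growing friction. This observation motivates the schedule but is not used in the proofs.

*Remark 3.* The schedules (6) satisfy the first part of (4), but in general not the second. Their stability is proved in Lemma 1. We use no convergence result from [21].

## 4 Theoretical analysis

We normalize $L=1$, and write $\lesssim$ for inequality up to a constant. The constant has the dependence stated in the result being proved.

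### 4.1 Two estimates for the schedules (6)

Put $y_k=x_k-g_k$, $w_k=u_k-s_kg_k$ and $F_k=f(x_k)-f(x_\star)-\frac12\|g_k\|^2\ge0$. Then (2) and (6) give

$$x_{k+1}=y_k+w_k,\qquad y_k-y_{k-1}=w_{k-1}-g_k,\qquad w_k=m_{k-1}w_{k-1}-s_kg_k. \tag{7}$$

A convex 1-smooth function satisfies $f(x')\ge f(x)+\langle\nabla f(x),x'-x\rangle+\frac12\|\nabla f(x')-\nabla f(x)\|^2$ [15, Theorem 2.1.5]. In our notation,

$$F_j\ge F_k+\langle g_k,y_j-y_k\rangle,\qquad \langle g_k,y_k-x_\star\rangle\ge F_k. \tag{8}$$

The first lemma is the usual Lyapunov argument for Nesterov's method, applied with decreasing steps.

**Lemma 1.** Let $\alpha\ge3$ and let (6) hold. With constants depending only on $S_0$, we have $\|y_k-x_\star\|\lesssim R$ and $\|w_k\|\lesssim R/S_k$ for all $k$. If $s_\tau=\frac12$, then also

$$F_k\lesssim\frac{R^2}{S_k^2}\quad(k\le\tau),\qquad \sum_{k<\tau}\Big((1-2\vartheta)S_kF_k+S_k^2\|g_{k+1}\|^2\Big)\lesssim R^2.$$

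*Proof.* Let $z_k=y_k+S_kw_k$ and $\lambda_k=1+s_kS_k$. By (5) and (7), $z_{k+1}=z_k-\lambda_{k+1}g_{k+1}$. Since $z_k=y_{k+1}+g_{k+1}+(S_k-1)w_k$, (8) gives

$$\langle g_{k+1},z_k-x_\star\rangle\ge S_kF_{k+1}-(S_k-1)F_k+S_k\|g_{k+1}\|^2.$$

Hence $E_k=\lambda_k(S_k-\vartheta)F_k+\frac12\|z_k-x_\star\|^2$ satisfies

$$E_k-E_{k+1}\ge\big[\lambda_k(S_k-\vartheta)-\lambda_{k+1}(S_k-1)\big]F_k+\lambda_{k+1}\big(S_k-\tfrac12\lambda_{k+1}\big)\|g_{k+1}\|^2.$$

We have $\lambda_{k+1}\le\lambda_k+s_k\vartheta\le\frac74S_k$. So the square bracket is at least $(1-2\vartheta)\lambda_k\ge0$, and the last coefficient is at least $\lambda_{k+1}S_k/8$. Also $E_0\lesssim R^2$. This proves the displayed estimates and $\|z_k-x_\star\|\lesssim R$.

The point $x_{k+1}$ is a convex combination of $y_k$ and $z_k$, and a unit gradient step does not increase the distance to $x_\star$. By induction, $\|y_k-x_\star\|\lesssim R$. Finally, $w_k=(z_k-y_k)/S_k$. ∎

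**Lemma 2.** Fix $K$. Suppose $\bar g_k=\bar g_{k-1}+\omega_k\Delta_k$, where $\Delta_k=g_k-\bar g_{k-1}$ and $\omega_k\in[0,1]$. Then $\Phi_k=F_k-F_K+\langle\bar g_k,y_K-y_k\rangle$ satisfies $\Phi_K=0$ and

$$\Phi_k\le(1-\omega_k)\big(\Phi_{k-1}+\langle\Delta_k,w_{k-1}-g_k\rangle\big).$$

*Proof.* Write

$$\Phi_k=\omega_k\big[F_k-F_K+\langle g_k,y_K-y_k\rangle\big]+(1-\omega_k)\big[\Phi_{k-1}+F_k-F_{k-1}-\langle\bar g_{k-1},y_k-y_{k-1}\rangle\big].$$

By (8), the first bracket is nonpositive and $F_k-F_{k-1}\le\langle g_k,y_k-y_{k-1}\rangle$. Now use (7). ∎

### 4.2 Proof of Theorem 1(b)

For $s_k\equiv\frac12$, Lemma 1 gives $\min_{k\le N}\|g_k\|\lesssim RN^{-3/2}$. This settles $3\le\alpha\le5$. For $\alpha>5$ we use Schedule I.

**Length of the schedule.** Let $\widetilde M_k=M_k+\frac{\alpha-1}{\alpha+1}$. By (5), the recursion becomes

$$S_k\widetilde M_k=\big(S_{k-1}-\tfrac12\big)\widetilde M_{k-1},\qquad\text{that is,}\qquad \frac{\widetilde M_k}{\widetilde M_{k-1}}=1-\frac{(\alpha+1)h}{2t_{k-1}}. \tag{9}$$

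So $M_k$ decreases and (6) holds. Moreover, $1\le\widetilde M_{K-1}\le2S_\tau(t_\tau/t_{K-1})^{(\alpha+1)/2}$, which gives

$$K\lesssim\tau^{1+2/(\alpha+1)}. \tag{10}$$

**A decreasing potential.** By (7), the vectors $\bar g_k=-w_k/M_k$ satisfy the hypothesis of Lemma 2 with $\omega_k=s_k/M_k$. For $\tau<k\le K$, abbreviate $m=m_{k-1}$, $M=M_{k-1}$ and $w=w_{k-1}$. Lemma 2, (5) and $2S_ks_k=M-1$ yield

$$\begin{aligned}
M_k\Phi_k&\le m\big(M\Phi_{k-1}+\|w\|^2+(M-1)\langle g_k,w\rangle-M\|g_k\|^2\big),\\
S_k\|w_k\|^2&=m(S_{k-1}-1)\|w\|^2-m(M-1)\langle g_k,w\rangle+S_ks_k^2\|g_k\|^2.
\end{aligned}$$

The condition $S_\tau\ge4$ implies $m\ge\frac12$, so $S_ks_k^2\le M/4\le mM/2$. Let $P_k=m_\tau\cdots m_{k-1}$, with $P_\tau=1$, and let $V_k=(M_k\Phi_k+S_k\|w_k\|^2)/P_k$. Adding the two relations gives

$$V_k\le V_{k-1}-\frac{M_{k-1}}{2P_{k-1}}\|g_k\|^2. \tag{11}$$

We have $V_K\ge0$. By Lemma 1,

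$$V_\tau=S_\tau(F_\tau-F_K)-\langle w_\tau,y_K-y_\tau\rangle+S_\tau\|w_\tau\|^2\lesssim R^2/S_\tau.$$

**The total weight.** By (5), $P_kS_k=(1-1/S_{k-1})P_{k-1}S_{k-1}$. Since $(1-\frac1{2S})^2\ge1-\frac1S$, (9) shows that $(S_k\widetilde M_k)^2/(P_kS_k)$ is nondecreasing. It is therefore at least $S_\tau^3$. Equation (9) also gives $1/\widetilde M_{k+1}-1/\widetilde M_k\le2/(S_k\widetilde M_k)$. Using $M_k\ge\widetilde M_k/2$ for $k<K$, we obtain

$$\sum_{k=\tau}^{K-1}\frac{M_k}{P_k}\ge\frac{S_\tau^3}2\sum_{k=\tau}^{K-1}\frac1{S_k\widetilde M_k}\ge\frac{S_\tau^3}4\Big(\frac1{\widetilde M_K}-\frac1{\widetilde M_\tau}\Big)\ge\frac{S_\tau^3}{16}.$$

Summing (11) now gives $\min_{k\le K}\|g_k\|\lesssim R/S_\tau^2$. Take $\tau$ to be a sufficiently large multiple of $\sqrt\kappa$ and apply (10). ∎

### 4.3 Proof of Theorem 3(b)

We use Schedule II with $\tau$ large. Here $S_0=1$, so all constants are absolute. For $\tau\le k\le4\tau$ we have $8\nu\le1-m_k\le40\nu$. Since $\nu_k=\nu$ for $k\ge3\tau$ and $M_\tau e^{-\nu\tau}<1$, we have $2\tau<K\le4\tau$. It follows that (6) holds, and that $s_k\ge7\nu M_{k-1}$ for $\tau<k\le K$.

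**The energy at time $\tau$.** Let $H_k=F_k+\|w_k\|^2$. For $\tau/2\le k<\tau$, (7) and (8) give

$$\begin{aligned}
H_{k+1}&\le F_k+m_k^2\|w_k\|^2+(1-m_k)\langle g_{k+1},w_k\rangle-\tfrac34\|g_{k+1}\|^2\\
&\le F_k+\big(m_k^2+\tfrac13(1-m_k)^2\big)\|w_k\|^2\le H_k-(1-m_k)\|w_k\|^2.
\end{aligned}$$

On this range $S_k\gtrsim1/\nu$ and $1-m_k\ge8\nu$. Summing over it and using Lemma 1, we find $\sum\|w_k\|^2\lesssim H_{\tau/2}/\nu\lesssim\nu R^2$ and $\sum F_k\lesssim\nu R^2$. As $H_k$ is nonincreasing there,

$$H_\tau\lesssim\nu R^2/\tau. \tag{12}$$

**The weights.** Define

$$D_K=\frac{M_K+1}\nu,\qquad D_{k-1}=D_k+M_{k-1}+1,\qquad \omega_k=\frac{M_{k-1}+1}{D_{k-1}}.$$

Backward induction gives $D_k\ge(M_k+1)/\nu$, so $\omega_k\le\nu$. Put

$$\zeta_k=s_k-M_k\omega_k\in[\tfrac67s_k,s_k],\qquad J_k=\zeta_kD_{k-1}=s_kD_{k-1}-M_k(M_{k-1}+1).$$

The increments of $m_k$ and of $\nu_k$ are at most $\nu^2$. Hence $s_{k+1}\ge(1-2\nu)s_k$ for $\tau<k<K$. Since $M_k$ is nonincreasing,

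$$J_k-J_{k+1}\le s_kD_{k-1}-s_{k+1}D_k\le3\nu s_kD_{k-1}\le(1-m_k)J_k.$$

In particular,

$$\frac{m_k}{J_{k+1}}\le\frac1{m_{k-1}J_k}. \tag{13}$$

**A decreasing potential.** Apply Lemma 2 with $\bar g_\tau=0$, and set $\xi_k=-w_k-M_k\bar g_k$. Since $M_k=m_{k-1}M_{k-1}+s_k$,

$$\xi_k=m_{k-1}\xi_{k-1}+\zeta_k\Delta_k,\qquad w_{k-1}-g_k=-\xi_{k-1}-(M_{k-1}+1)\bar g_{k-1}-\Delta_k.$$

Consider

$$V_k=\frac{\Phi_k}{D_k}+\frac12\|\bar g_k\|^2+\frac{m_k}{2J_{k+1}}\|\xi_k\|^2,$$

with the last term omitted for $k=K$. Use $1-\omega_k=D_k/D_{k-1}$, Lemma 2 and (13), and expand the squares. The terms in $\langle\Delta_k,\bar g_{k-1}\rangle$ and $\langle\Delta_k,\xi_{k-1}\rangle$ cancel, leaving

$$V_{k-1}-V_k\ge\Big(1-\frac{(M_{k-1}+1)\omega_k}2-\frac{\zeta_k}{2m_{k-1}}\Big)\frac{\|\Delta_k\|^2}{D_{k-1}}\ge\frac{\|\Delta_k\|^2}{2D_{k-1}}.$$

We have $\zeta_{\tau+1}\ge3/40$ and $D_\tau\ge\tau/(80\nu)$. By (12), $V_\tau\lesssim H_\tau/D_\tau\lesssim\delta^2$, where $\delta=\nu R/\tau$. Therefore

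$$\|\bar g_K\|^2+\sum_{k=\tau+1}^K\frac{\|\Delta_k\|^2}{D_{k-1}}\lesssim\delta^2.$$

Let $I$ consist of the last $\lceil1/\nu\rceil$ indices up to $K$. On $I$ we have $M_{k-1}\lesssim1$ and $D_{k-1}\lesssim1/\nu$. By the Cauchy–Schwarz inequality, $\nu\sum_{k\in I}\|\Delta_k\|\lesssim\delta$. Thus $\|\bar g_{k-1}\|\lesssim\delta$ for every $k\in I$, and $\|\Delta_k\|\lesssim\delta$ for some $k\in I$. For that index,

$$\|g_k\|\lesssim\delta=R\log\tau/\tau^2.$$

Taking $\tau$ to be a sufficiently large multiple of $\sqrt{\kappa\log\kappa}$ completes the proof. ∎

### 4.4 A hard function for an arbitrary schedule

In this subsection only Assumption 1 is imposed. For a finite set $I$ of indices, let $\mathcal R(I)$ be the infimum of $\|x_0-x_\star\|$ over convex 1-smooth instances with $\|g_k\|\ge1$ for all $k\in I$. Scheme (2) acts separately on the blocks of a direct sum, so

$$\mathcal R(I\cup I')^2\le\mathcal R(I)^2+\mathcal R(I')^2. \tag{14}$$

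Replacing $f$ by $c^2f(\cdot/c)$ and $x_0$ by $cx_0$ multiplies all iterates and gradients by $c$. Hence

$$\mathcal R([0,N])<\kappa\quad\Longrightarrow\quad\mathcal N(\kappa)>N. \tag{15}$$

Fix $N$ and any numbers $S_0,\dots,S_N$ satisfying (5). Define

$$\lambda_k=b_k+a_kS_{k+1},\qquad\Lambda_n=\sum_{k<n}\lambda_k,\qquad A_0=0,\quad A_{k+1}=m_kA_k+a_k.$$

Define also, backwards in $k$,

$$W_N=4BS_N,\qquad \Big(1-\frac1{2S_k}\Big)W_k=W_{k+1}+2B. \tag{16}$$

**Proposition 1.** (a) For every $0\le n\le N$,

$$\mathcal R([0,N])\le1+\Lambda_n+\Big(2\sum_{k=n}^{N-1}\lambda_kW_k\Big)^{1/2}.$$

(b) If $\tau<N$ and $A_\tau\ge B+2$, then

$$\mathcal R([\tau,N])\le1+\Big(\frac{W_\tau}{S_\tau A_\tau}\Big)^{1/2}\Lambda_\tau+\Big(2\sum_{k=\tau}^{N-1}\lambda_kW_k\Big)^{1/2}.$$

The construction keeps a unit gradient until the speed of descent exceeds a cap $c_k$. It then turns the gradient toward a new coordinate. The discarded direction coasts at twice the cap, which is fast enough that the old affine piece never overtakes the later ones.

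*Proof.* **Step 1: the cap.** Let $c_k=W_k/(2S_k)$. By (5), equation (16) reads

$$(2m_kS_{k+1}+1)c_k=2S_{k+1}c_{k+1}+2B.$$

Backward induction gives $c_k\ge2B$, and then $m_kc_k\le c_{k+1}$. Also $W_k-W_{k+1}=c_k+2B$. For $i\le j$, the coasting distance is

$$\Theta_{i,j}=\sum_{l=i}^{j-1}m_i\cdots m_{l-1}=S_i-S_j\,m_i\cdots m_{j-1}.$$

Since $c_j\ge c_im_i\cdots m_{j-1}$, we have

$$W_i-W_j\le2c_i\Theta_{i,j}. \tag{17}$$

**Step 2: the trajectory.** For (a), set $\tau=0$. Take orthonormal vectors $e_\tau,\dots,e_N$, and let $x_\tau=0$ and $g_\tau=e_\tau$. We generate $x_k,u_k$ by (2), with the prescribed unit vectors

$$g_{k+1}=\rho_kg_k+\sqrt{1-\rho_k^2}\;e_{k+1}.$$

To choose $\rho_k$, put $r_k=-\langle g_k,u_k\rangle$ and $\hat r_k=-\langle g_k,u_{k+1}\rangle=m_kr_k+a_k$. Set

$$\rho_k=\begin{cases}1,&\hat r_k\le c_{k+1},\\ 2c_{k+1}/\hat r_k-1,&\hat r_k>c_{k+1}.\end{cases}$$

We claim that $0\le r_k\le c_k$ and $0<\rho_k\le1$. Indeed, $r_\tau=0$. If $0\le r_k\le c_k$, then $0\le\hat r_k\le c_{k+1}+B\le\frac32c_{k+1}$. So $0<\rho_k\le1$, and

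$$r_{k+1}=\rho_k\hat r_k=\min\{\hat r_k,\,2c_{k+1}-\hat r_k\}\in[0,c_{k+1}].$$

We will also use

$$(1-\rho_k^2)\hat r_k=2(1-\rho_k)c_{k+1},\qquad \rho_k<1\ \Longrightarrow\ r_k\ge c_{k+1}-B\ge2. \tag{18}$$

Let $y_k=x_k-g_k$. Define levels and affine functions by

$$\varphi_\tau=0,\qquad \ell_k(y)=\varphi_k+\langle g_k,y-y_k\rangle,\qquad \varphi_{k+1}=\ell_k(y_{k+1}).$$

By (2) and (18),

$$0\le\varphi_k-\varphi_{k+1}=r_k+b_k-(1-\rho_k)\le W_k-W_{k+1}. \tag{19}$$

**Step 3: convexity.** We show that $\ell_k(y_j)\le\varphi_j$ for all $j,k\in[\tau,N]$. Equality holds for $k=j$.

*Later pieces.* Let $j\le k<N$. The gradient of $\ell_{k+1}-\rho_k\ell_k$ is $\sqrt{1-\rho_k^2}\,e_{k+1}$, and its value at $y_{k+1}$ is $(1-\rho_k)\varphi_{k+1}$. The $e_{k+1}$-coordinates of $y_j$ and $y_{k+1}$ are $0$ and $-\sqrt{1-\rho_k^2}$, respectively. Hence, by (18) and (19),

$$\ell_{k+1}(y_j)-\rho_k\ell_k(y_j)=(1-\rho_k)(\varphi_{k+1}+1+\rho_k)\le(1-\rho_k)\varphi_k. \tag{20}$$

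Since $\varphi_k\le\varphi_j$, upward induction on $k$ proves the claim for $k\ge j$.

*Earlier pieces.* Let $k<j$. The gradient of $\ell_k-\rho_k\ell_{k+1}$ is $g_k-\rho_kg_{k+1}$, which is orthogonal to every $g_i$ with $i>k$. In this direction the iterates only coast after step $k+1$. By (18), the inner product of this gradient with $u_{k+1}$ is $-2(1-\rho_k)c_{k+1}$. Hence, by (17) and (19),

$$\ell_k(y_j)-\rho_k\ell_{k+1}(y_j)=(1-\rho_k)\big(\varphi_{k+1}-2c_{k+1}\Theta_{k+1,j}\big)\le(1-\rho_k)\varphi_j.$$

Downward induction on $k$ proves the claim for $k\le j$.

**Step 4: the objective.** Let $\Psi=\max\{\varphi_N,\ell_\tau,\dots,\ell_N\}$, and let

$$f(x)=\min_y\big\{\Psi(y)+\tfrac12\|x-y\|^2\big\}$$

be its Moreau envelope, which is convex and 1-smooth. By Step 3, $g_k\in\partial\Psi(y_k)$, and $y_N$ minimizes $\Psi$. Since $x_k=y_k+g_k$, we get $\nabla f(x_k)=g_k$. So the prescribed trajectory is the run of (2) on $f$, and $x_\star=y_N$ is a minimizer.

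**Step 5: the distance.** Unrolling (2) gives

$$x_0-x_\star=g_N+\sum_{k<N}\lambda_k'g_k,\qquad 0\le\lambda_k'=b_k+a_k\Theta_{k+1,N}\le\lambda_k. \tag{21}$$

Let $Z_k=W_k-S_kr_k\in[0,W_k]$. In both cases of the definition of $\rho_k$, we have $W_{k+1}-S_{k+1}\hat r_k=\rho_kZ_{k+1}$. Therefore

$$Z_k-\lambda_k=W_k-r_k-b_k-S_{k+1}\hat r_k\ge\rho_kZ_{k+1}.$$

For $j\ge k$, $\langle g_k,g_j\rangle=\rho_k\cdots\rho_{j-1}\ge0$. Iterating the last inequality thus gives $\sum_{j=k}^{N-1}\lambda_j\langle g_k,g_j\rangle\le W_k$. Consequently, for $n\ge\tau$,

$$\Big\|\sum_{k=n}^{N-1}\lambda_k'g_k\Big\|^2\le2\sum_{k=n}^{N-1}\lambda_kW_k. \tag{22}$$

Splitting (21) at $n$ proves (a).

**Step 6: a delayed start.** For (b), take a further unit vector $e$ orthogonal to all $e_k$, and let $\sigma^2=2c_\tau/A_\tau$. Prescribe $g_k=\sigma e$ for $k<\tau$, and choose $x_0$ so that $x_\tau=0$. Then $u_k=-\sigma A_ke$ for $k\le\tau$. From step $\tau$ on, use the construction above, which the $e$-coordinate does not affect. Add the piece $\ell(y)=\sigma\langle e,y\rangle$ to $\Psi$.

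For $j\ge\tau$, (17) and (19) give $\ell(y_j)=-2c_\tau\Theta_{\tau,j}\le\varphi_j$. For $j<\tau$,

$$\ell(y_j)\ge\sigma^2(A_{\tau-1}-1)\ge\sigma^2(A_\tau-B-1)\ge\frac{2c_\tau}{B+2}\ge1.$$

For these $j$ we have $\ell_\tau(y_j)=1$. Relation (20) still applies, and it gives $\ell_k(y_j)\le1$ for all $k\ge\tau$. Hence $g_j\in\partial\Psi(y_j)$ for every $0\le j\le N$, and Step 4 applies. Now (21) and (22) with $n=\tau$ prove (b). ∎

*Remark 4.* The lower bounds persist for $C^\infty$ objectives. Mollify the Lipschitz function $f$ at scale $\eta^2$, add $\frac\eta2\|x-x_\star\|^2$, and divide by $1+\eta$. As $\eta\to0$, the minimizer tends to $x_\star$, and the first $N+1$ gradients tend to $g_0,\dots,g_N$.

### 4.5 Proofs of Theorems 1(a), 2 and 3(a)

From (16), and from (5) by telescoping,

$$W_k\le(4BS_N+2BN)\prod_{j=k}^{N-1}\Big(1-\frac1{2S_j}\Big)^{-1},\qquad \Lambda_n=S_nA_n+\sum_{k<n}(A_k+b_k). \tag{23}$$

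For fixed $\alpha$, take $S_k$ as in sec. 3 and put $q=(\alpha-1)/2$. Then $1/(2S_j)=q/(t_j/h-1)\le\frac12$, so

$$W_k\lesssim N^{q+1}(k+1)^{-q},\qquad\lambda_k\lesssim k+1. \tag{24}$$

Call $\tau$ a *record* if $A_\tau=\max_{k\le\tau}A_k\ge B+2$. At a record, (23) gives $\Lambda_\tau\lesssim\tau A_\tau$. Since $A_\tau\le B\tau$,

$$\frac{W_\tau}{S_\tau A_\tau}\Lambda_\tau^2\lesssim N^{q+1}\tau^{2-q}. \tag{25}$$

*Proof of Theorem 1(a).* By (15), it suffices to show $\mathcal R([0,N])\lesssim N^{1/p(\alpha)}$. Proposition 1(a) and (24) give

$$\mathcal R([0,N])^2\lesssim1+n^4+N^{q+1}\sum_{k=n}^{N-1}(k+1)^{1-q}.$$

The series $\sum k^{1-q}$ converges exactly when $\alpha>5$, which is the source of the transition.

If $\alpha<5$, take $n=0$. The right side is $O(N^3)$.

If $\alpha>5$, take $n=\lceil N^{(q+1)/(q+2)}\rceil$. The right side is $O(N^{4(q+1)/(q+2)})=O(N^{2/p(\alpha)})$.

If $\alpha=5$, this estimate loses a logarithm, so we work on a window $[n,2n]$ with $N=2n$. Let $A=A_\tau=\max_{k\le n}A_k$, where $\tau\le n$. By (23) and (24),

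$$\Lambda_k\lesssim k(A+1)\quad(k\le n),\qquad\sum_{k=n}^{2n-1}\lambda_kW_k\lesssim n^3.$$

If $A<B+2$, Proposition 1(a) gives $\mathcal R([n,2n])^2\lesssim n^3$. Otherwise $\tau$ is a record. Dividing $[\tau,n)$ into dyadic blocks gives

$$\sum_{k=\tau}^{n-1}\lambda_kW_k\lesssim\sum_{i\ge0}\frac{n^3}{(2^i\tau)^2}\,2^i\tau A\lesssim\frac{n^3A}{\tau}\lesssim n^3.$$

Proposition 1(b) and (25) again give $\mathcal R([n,2n])^2\lesssim n^3$. Summing over $n=1,2,4,\dots$ with (14), and using $\mathcal R(\{0\})\le1$, yields $\mathcal R([0,N])^2\lesssim N^3$ for every $N$. ∎

*Proof of Theorem 2.* Write $p=p(\alpha)$ and $\hat p=\hat p(\alpha)<1$. If $(A_k)$ is bounded, Proposition 1(a) with $n=N$ gives $\mathcal R([0,N])\lesssim N$, and (15) finishes the proof.

Otherwise there are infinitely many records $\tau$. For a record $\tau$ and $N>\tau$, use the preceding proof on $[0,\tau]$ and Proposition 1(b) on $[\tau,N]$. By (14), (24) and (25),

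$$\mathcal R([0,N])^2\lesssim\tau^{2/p}+N^{q+1}\tau^{2-q}.$$

Since $q>2$,

$$\frac{\hat p}p=\frac{q(q+4)}{(q+1)(q+2)}>1.$$

For $N=\lceil\tau^{\hat p/p}\rceil$, the two terms have the same order. Thus $\mathcal R([0,N])\lesssim N^{1/\hat p}$ for infinitely many $N$, and (15) applies. ∎

*Proof of Theorem 3(a).* Let $N\ge8$ and $\mu=(\log N)/(2N)$. Set $S_N=N$ and define $S_k$ by (5), so that $S_k\le2N$. Let $n$ be the first index below $N$ with $m_n\ge1-\mu$, or $n=N$ if there is none.

For $k\le n$ we have $S_k\le1/\mu+2N(1-\mu)^{n-k}$. Hence $\Lambda_n\lesssim N/\mu$.

For $n\le k<N$, monotonicity gives $m_k\ge1-\mu$. Since $S_N\ge1/\mu$, backward induction gives $S_k\ge1/\mu$. By (23), $W_k\lesssim Ne^{\mu N}=N^{3/2}$ on this range, while $\lambda_k\lesssim N$. Proposition 1(a) yields

$$\mathcal R([0,N])\lesssim\frac{N^2}{\log N}+N^{7/4}\lesssim\frac{N^2}{\log N}.$$

The claim follows from (15). ∎

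## 5 Conclusion and future directions

We have determined the order of the best worst-case stopping time of EIGAC for every $\alpha\ge3$. Up to $\alpha=5$, no admissible schedule improves on the classical order, so any larger gain from training must come from the distribution of objectives. Above $\alpha=5$, a fading force gives a polynomial gain over the whole class. Tuning the damping as well leaves a gap of order $\sqrt{\log\kappa}$ to the oracle complexity.

Three questions remain open. For $1<\alpha<3$ we have only a lower bound. We do not claim that the exponent in Theorem 2 is attained. Finally, our lower bounds apply under the stability condition (4), but the optimal order within that smaller set of schedules is not determined here.
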